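# Scalars are not always enough: Poincaré-equivariant learning can need infinitely many vectors

Claude

*Autonomous unpublished manuscript*

**Abstract.** A scalar-based equivariant model outputs a combination of finitely many fixed vector features, with learned invariant coefficients. Villar, Hogg, Storey-Fisher, Yao and Blum-Smith showed that this form captures all equivariant polynomials of vector inputs. We determine how far this extends to arbitrary finite-dimensional inputs, including inputs that depend on the choice of origin. For six of their seven groups, a finite list of features always approximates all equivariant polynomials. For the Poincaré group this fails in every dimension, even if the coefficients may be any continuous invariants. In our example, with $O(n)$ input variables, targets of degree $O(j)$ require $\binom{n+j}{n}$ vector features. With fewer, some target is approximated no better than by the zero function.

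## 1 Introduction

An attractive way to impose a physical symmetry on a learned function is to do all the learning on invariants. Villar et al. [1] showed that equivariant polynomials of $n$ vectors have the form
$$\hat h(x)=\sum_{t=1}^r f_t(x)\,h_t(x).\tag{1}$$
Here the $f_t$ are invariant, and the list $h_1,\dots,h_r$ does not depend on the target. For the orthogonal and Lorentz groups the list consists of the $n$ inputs.

They treat the groups $\mathrm O(d)$, $\mathrm{SO}(d)$, $\mathrm T(d)$, $\mathrm E(d)$, $\mathrm O(1,d)$, $\mathrm{IO}(1,d)$ and $\mathrm S_n$. They point out that the Euclidean and Poincaré groups cause them no difficulty despite being non-reductive, and they anticipate extensions to tensor inputs. They also flag multipole expansions as a possible obstacle.

In their setting, translations are removed by subtracting one position from the others. Many physical inputs offer no position to subtract. Angular momenta, multipole moments and Taylor coefficients of fields are tensors that mix linearly when the origin moves. We ask whether (1) remains universal for all inputs that transform linearly.

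**Definition.** An *input space* is a finite-dimensional real vector space $V$ with a linear group action, whose matrix entries are polynomials in the group element. A *scalar* is an invariant function on $V$. A *vector function* is a map $h$ with $h(g\star x)=Q\,h(x)$, where $Q$ is the orthogonal or Lorentz part of $g$. For translations and permutations, $Q=I$.

A list $h_1,\dots,h_r$ of continuous vector functions is *universal* if every polynomial vector function can be approximated, uniformly on each compact set, by models (1) whose $f_t$ are continuous scalars.

This is a weak requirement. Only polynomial targets must be approximated, and the coefficients need not come from any fixed list of scalars.

**Our contributions:** We decide the question for each group of [1].

| Group | Does every input space have a finite universal list? |
|---|---|
| Orthogonal, rotation, Lorentz, permutation | Yes (Hilbert) |
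| Translation, Euclidean | Yes (Proposition 1) |
| Poincaré, every $d\ge1$ | **No** (Theorem 2) |

The positive answers follow from standard tools, and the negative answer is the main result. It shows that translations and boosts, each harmless alone, together defeat the form (1).

Section 3 states the results and Section 4 builds the example. Section 5 derives lower bounds, including one for deep tensor networks. Section 6 discusses limitations. Two lemmas are proved in the appendices.

## 2 Related work

**Models built from generators:** Yarotsky [2] obtains universal models for compact groups from generating sets of invariants and equivariants. The approach of [1] was extended in [3] and, for orthogonal, Lorentz and symplectic tensors, in [4]. Minimal generating sets are studied in [5]. For reductive groups, Hilbert's theorem guarantees that finitely many generators exist.

**Hilbert's fourteenth problem:** For non-reductive groups, the invariant polynomials need not be finitely generated. Nagata [6] found the first example and Mukai [7] found one for $\mathrm T(3)$. The closest earlier result is Tevelev's recent example for $\mathrm T(2)$ [8].

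Infinite generation alone does not obstruct approximation. Finitely many polynomial invariants always separate the same points as all of them [9, Theorem 2.3.15]; see [10] for an explicit case. Our conclusion is therefore of a stronger kind. It implies that the translation invariants of our example are not finitely generated, and for $d=1$ this gives another example of the type in [8]. We claim no priority for that consequence, and we have not compared the two constructions.

**Ideas we borrow:** Infinite families of invariants with leading terms $c\,v^j$ go back to Roberts [11] and Daigle–Freudenburg [12]; see also [13]. Lemma 3 belongs to this tradition and is not claimed as new. As we recall it, its derivation is, up to scaling, the six-variable member of Freudenburg's family [14]. Realizing a nonlinear one-parameter action inside a linear action of a larger group is an idea of A'Campo-Neuen [15], also used in [14].

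What we add is a Poincaré-equivariant realization, control of all *continuous* invariants on it, and the conversion of these facts into a uniform approximation bound.

## 3 Equivariant maps

We use Hilbert's finiteness theorem in the following form [9, 16]. For a finite group, $\mathrm O(d)$, $\mathrm{SO}(d)$ or $\mathrm O(1,d)$, the polynomial scalars on any input space form a finitely generated algebra. The polynomial vector functions form a finitely generated module over that algebra.

**Six groups with finite lists:**

**Proposition 1.** *For $\mathrm O(d)$, $\mathrm{SO}(d)$, $\mathrm O(1,d)$, $\mathrm S_n$, $\mathrm T(d)$ and $\mathrm E(d)$, every input space has a finite universal list of polynomial vector functions. The coefficients can be taken to be polynomials in a fixed finite list of polynomial scalars.*

*Proof.* The first four cases are Hilbert's theorem. Otherwise the group is $\mathrm T(d)\rtimes K$, with $K$ trivial or $\mathrm O(d)$.

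Consider the ideal generated by all $f(x)-f(x')$, where $f$ is a translation-invariant polynomial. It is finitely generated, so the $f$ of some bounded degree separate the same points as all of them. These $f$ form a finite-dimensional $K$-stable space. Evaluation gives a translation-invariant, $K$-equivariant polynomial map $\pi:V\to W$ into its dual.

A polynomial vector function $h$ has translation-invariant components, so it is constant on the fibers of $\pi$. Every compact set lies in a $K$-stable compact set $\Omega$. On $\Omega$ we have $h=\bar h\circ\pi$, with $\bar h$ continuous and $K$-equivariant on $\pi(\Omega)$. Approximate $\bar h$ by a polynomial and average over $K$. The result is expressed in Hilbert's generators for $K$ acting on $W$. Their compositions with $\pi$ are the required lists. ∎

**Poincaré symmetry:** Let $\mathbb M=\mathbb R^{d+1}$, with the Minkowski product $\langle\cdot,\cdot\rangle$.

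**Theorem 2.** *For all $d,n\ge1$ there are an input space $V_n$ for $\mathrm{IO}(1,d)$ of dimension $O_d(n)$, an affine map $x:\mathbb R^n\to V_n$, and a null vector $k\neq0$ with the following properties.*

*(a) Every continuous scalar on $V_n$ is constant on $x(\mathbb R^n)$.*

*(b) For every polynomial $\varphi$ on $\mathbb R^n$ of degree at most $j$, there is a polynomial vector function $h$ of degree at most $C(j+1)$ such that*
$$h(x(v))=\varphi(v)\,k\qquad\text{for all }v\in\mathbb R^n.$$

*Here $C$ is an absolute constant. Consequently $V_n$ has no finite universal list.*

The last assertion follows from the first two. By (a), the models (1) restrict to a space of dimension at most $r$ on $x([-1,1]^n)$. By (b), the targets restrict to an infinite-dimensional space.

## 4 The example

The inputs describe a source moving along a worldline, together with $n$ clocks. As the source approaches the speed of light, it looks the same from two very distant events on its worldline, while the clocks have advanced. This forces continuous scalars to forget the clock readings. For a massive source, however, polynomial scalars can read every power of a stopped clock, at the cost of one fixed power of the mass. A boost then turns this discrepancy into Theorem 2.

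**Notation:** Choose null vectors $k,l$ with $\langle k,l\rangle=1$, and an orthogonal basis $e_2,\dots,e_d$ of their orthogonal complement. Write $X=X_0k+X_1l+\sum_{i\ge2}X_ie_i$, and put
$$P_q=k+\tfrac q2\,l,\qquad\text{so that}\qquad\langle P_q,P_q\rangle=q.$$
For $\eta>0$, the boost $B_\eta$ sends $k\mapsto\eta k$ and $l\mapsto\eta^{-1}l$, and fixes the $e_i$. An element of an input space has *weight* $w$ if $B_\eta$ multiplies it by $\eta^w$.

**Sources and clocks:** We use polynomial fields depending on an event $X\in\mathbb M$ and a direction $u\in\mathbb M$. They transform by
$$(g\star F)(X,u)=Q\,F(g^{-1}X,Q^{-1}u),$$
where $Q$ acts on values according to their tensor type. Let $\nabla_u=\sum_\mu u_\mu\,\partial/\partial X_\mu$, and define
$$R(P,u)=16\,\langle u,u\rangle^7\langle u,P\rangle\,u-15\,\langle u,u\rangle^8\,P.$$
This map is Lorentz-equivariant and linear in $P$. It satisfies
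$$R(P,P)=\langle P,P\rangle^8P,\qquad \frac{d}{d\epsilon}\Big|_{0}R(P,P+\epsilon\delta)=16\,\langle P,P\rangle^8\,\delta.\tag{2}$$
In the second identity, the terms $\langle P,P\rangle^7\langle P,\delta\rangle P$ cancel because $16\cdot14+16-15\cdot16=0$.

A *source* is a pair $S=(M,F)$ of the following kind.

- $M(X)=J+P\wedge X$, with $J\in\Lambda^2\mathbb M$ and $P\in\mathbb M$. We call $P$ the *momentum*.
- $F(X,u)$ is $\mathbb M$-valued, of degree at most $4$ in $X$, homogeneous of degree $12$ in $u$, and satisfies $\nabla_u^4F=24\,R(P,u)$.

A *clock* is a pair $m=(z,G)$. Here $z$ is an invariant number. The field $G(X,u)$ is real-valued, of degree at most $1$ in $X$, homogeneous of degree $7$ in $u$, and satisfies
$$\nabla_uG=z\,\langle u,u\rangle^4.$$

These conditions are linear and are preserved by the group. Sources and clocks therefore form input spaces $\mathcal S$ and $\mathcal U$. The stopped clock $\mu=(0,u_0^7)$ has weight $-7$, since $u_0=\langle l,u\rangle$. Translations act trivially on every copy of $\mathbb M$ used below as an input or a tensor factor.

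**What polynomial scalars can see:** Consider a quartic and a linear polynomial in $\tau$:
$$c^2\tau^4+a_1\tau^3+a_2\tau^2+a_3\tau+a_4,\qquad zc\,\tau+v.\tag{3}$$
Shifting $\tau$ in both changes $a=(a_1,\dots,a_4)$ and $v$, and leaves $c,z$ fixed. The next lemma is proved in Appendix A.

**Lemma 3.** *For every $j\ge0$ there is a shift-invariant polynomial $\Theta_j(c,a,v,z)$ with $\Theta_j(c,a,v,0)=c\,v^j$. It has degree at most $j+1$ in $(c,a,v)$ and at most $j$ in $z$.*

**Lemma 4.** *For every $j\ge0$ there is a polynomial scalar $\Phi_j$ on $\mathcal S\oplus\mathcal U\oplus\mathbb M$, of degree $O(j+1)$, such that*
$$\Phi_j(S,v\mu,l)=q^4v^j\quad\text{whenever $S$ has momentum }P_q.$$

*Proof.* Take an input $(S,m,\lambda)$ with $\langle\lambda,P\rangle\ne0$. Contracting $M$ with $\lambda$ gives
$$\iota_\lambda M(X)=\iota_\lambda J+\langle\lambda,P\rangle X-\langle\lambda,X\rangle P.$$
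Since $\iota_\lambda J$ is orthogonal to $\lambda$, this vanishes exactly on the line $X_*+\mathbb RP$, where $X_*=-\iota_\lambda J/\langle\lambda,P\rangle$. This is the usual center-of-mass worldline relative to $\lambda$.

Restrict the fields to the line:
$$\frac{\langle\lambda,F(X_*+\tau P,P)\rangle}{\langle\lambda,P\rangle},\qquad G(X_*+\tau P,P).$$
By (2) and the defining equations, these polynomials have the form (3), with $c=\langle P,P\rangle^4$.

A Poincaré transformation carries the line to the line of the transformed input. It therefore changes the two polynomials only by a common shift of $\tau$, and the value of $\Theta_j$ is invariant.

Each argument of $\Theta_j$ is a polynomial of bounded degree in the inputs, divided by at most the fifth power of $\langle\lambda,P\rangle$. The argument $z$ has no denominator. Thus $\Phi_j=\langle\lambda,P\rangle^{5(j+1)}\Theta_j$ is a polynomial scalar of degree $O(j+1)$. At the stated inputs we have $\langle l,P_q\rangle=1$, $c=q^4$, $z=0$, and the linear polynomial is the constant $v$. ∎

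**What continuous scalars cannot see:** The next lemma is proved in Appendix B.

**Lemma 5.** *There is a source $S^+$ of momentum $k$ and weight $1$ with the following property. For every continuous translation-invariant function $f$ on $\mathcal S\oplus\mathcal U^n$, the value $f(S^+,v_1\mu,\dots,v_n\mu)$ does not depend on $v$.*

**Proof of Theorem 2:** Let $S^-$ be half the image of $S^+$ under the reflection exchanging $k$ and $l$. It has momentum $l/2$ and weight $-1$, so $S^++qS^-$ has momentum $P_q$. Put $Y^-=(S^-)^{\otimes4}$, and define
$$V_n=(\mathcal S\otimes\mathbb M)\oplus(\mathcal S^{\otimes4}\otimes\mathbb M^{\otimes5})\oplus\mathbb M^{\otimes2}\oplus(\mathcal U\otimes\mathbb M^{\otimes7})^n,$$
$$x(v)=\Big(S^+\otimes l,\ \ Y^-\otimes k^{\otimes5},\ \ k\otimes l,\ \ (v_i\,\mu\otimes k^{\otimes7})_{i=1}^n\Big).$$
The second component of $x(v)$ has weight $1$. All the others have weight $0$.

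*Part (a).* Let $f$ be a continuous scalar. Applying $B_\eta$ and letting $\eta\to0$ shows that $f(x(v))$ is unchanged when the second component is replaced by zero. The function
$$(S,m_1,\dots,m_n)\mapsto f\big(S\otimes l,\ 0,\ k\otimes l,\ (m_i\otimes k^{\otimes7})_i\big)$$
is continuous and translation-invariant. Lemma 5 now gives (a).

*Part (b).* Polynomials of degree at most $j$ are spanned by the powers $(s\cdot v)^i$, with $s\in\mathbb R^n$ and $i\le j$. Combining the last $n$ inputs with coefficients $s_1,\dots,s_n$ is an equivariant linear map $V_n\to V_1$. It therefore suffices to treat $n=1$ and $\varphi=v^j$.

Take the fourth derivative of $\Phi_j$ with respect to $S$. This gives a polynomial scalar $\Psi_j(S,Y,m,\lambda)$, linear in $Y\in\mathcal S^{\otimes4}$, defined by
$$\Psi_j(S,S_1\otimes\dots\otimes S_4,m,\lambda)=\tfrac1{24}\,\partial_{S_1}\cdots\partial_{S_4}\Phi_j(S,m,\lambda).$$
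Applying Lemma 4 to $S^++qS^-$ gives
$$\Psi_j(S^+,Y^-,v\mu,l)=v^j.\tag{4}$$

Write an element of $V_1$ as $(A,Y,\Pi,Z)$. Temporarily replace $\Pi$ by two vectors $\kappa,\lambda$, and set
$$\tilde h(A,Y,Z;\kappa,\lambda)=\Psi_j\big(A\cdot\kappa,\ Y\cdot\lambda^{\otimes5},\ Z\cdot\lambda^{\otimes7},\ \lambda\big)\,\kappa.$$
The dots contract the $\mathbb M$ factors. This is a polynomial vector function of degree $O(j+1)$, linear in $Y$.

Take $A,Y,Z$ from $x(v)$. By (4), $\tilde h(A,Y,Z;k,l)=v^jk$. Equivariance under $B_\eta$ gives
$$\tilde h(A,\eta Y,Z;\eta k,\eta^{-1}l)=\eta\,v^jk.$$
By linearity in $Y$, we get $\tilde h(A,Y,Z;\eta k,\eta^{-1}l)=v^jk$ for all $\eta>0$. Let $\tilde h_\alpha$ be the part of $\tilde h$ of degree $\alpha$ in $\kappa$ and also of degree $\alpha$ in $\lambda$. Taking the coefficient of $\eta^0$ gives
$$\sum_\alpha\tilde h_\alpha(A,Y,Z;k,l)=v^jk.$$

Each $\tilde h_\alpha$ is equivariant. Polarizing it in $\kappa$ and in $\lambda$ writes it as an equivariant function that is linear in $(\kappa\otimes\lambda)^{\otimes\alpha}$. Substitute $\Pi^{\otimes\alpha}$ for this tensor and sum over $\alpha$. The result is a polynomial vector function $h$ on $V_1$, of degree $O(j+1)$, with $h(x(v))=v^jk$. None of the degree bounds depends on $d$ or $n$. ∎

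## 5 How many vectors are needed?

For $n$ vector inputs, [1] needs $n$ vector features at every degree. On $V_n$, targets of degree $O(n)$ already need exponentially many. Let $N=x([-1,1]^n)$, and let $|\cdot|$ be the Euclidean norm on coordinates.

**Corollary 6.** *Let $h_1,\dots,h_r$ be continuous vector functions on $V_n$, with $r<\binom{n+j}{n}$. There is a polynomial vector function $h$ of degree at most $C(j+1)$ such that every model (1) with continuous scalar coefficients satisfies*
$$\max_N|h-\hat h|\ \ge\ \max_N|h|\ >\ 0.$$

*Proof.* By Theorem 2(a), the Euclidean projection of $\hat h(x(v))$ onto $\mathbb Rk$ is $\psi(v)k$, where $\psi$ lies in a fixed subspace $E\subset C([-1,1]^n)$ of dimension at most $r$.

We use the Krein–Krasnosel'skii–Milman theorem [17, Chapter II]: if $E,E'$ are finite-dimensional subspaces of a normed space and $\dim E<\dim E'$, then $E'$ contains a unit vector at distance $1$ from $E$. Take $E'$ to be the polynomials of degree at most $j$, and apply Theorem 2(b) to that unit vector. ∎

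For fixed $d$ and $j\ge1$, this count is optimal up to a constant factor in the exponent. Counting monomials shows that a basis of all polynomial vector functions of degree at most $C(j+1)$ has $\binom{n+j}{n}^{O_d(1)}$ elements.

**Deep tensor networks:** A natural design first removes the translations and then applies a Lorentz-equivariant network, such as that of [18]. No depth or tensor order repairs this design.

**Corollary 7.** *Fix a continuous, translation-invariant, Lorentz-equivariant map $\pi$ from $V_n$ to a finite sum $W$ of Lorentz tensor spaces. Consider all networks on $\pi(x)$ built from tensor products, Lorentz-equivariant linear maps, and continuous functions of scalar channels. Some polynomial vector function is not a uniform limit of these networks on $N$.*

*Proof.* By induction, every hidden feature is a finite sum $\sum_if_i\cdot(p_i\circ\pi)$. Here the $f_i$ are continuous scalars and the $p_i$ are Lorentz-equivariant polynomial maps on $W$. By Hilbert's theorem, all vector outputs have the form (1) for one finite list. Apply Theorem 2. ∎

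**Gradients of scalars:** Polynomial scalars can always be approximated uniformly from a finite list of scalars, by the separation argument in Proposition 1. Their gradients cannot.

**Corollary 8.** *Let $s_1,\dots,s_r$ be $C^1$ scalars on $\mathcal S\oplus\mathcal S^{\otimes4}\oplus\mathcal U\oplus\mathbb M$. Some polynomial scalar cannot be approximated, together with its gradient and uniformly on compact sets, by $C^1$ functions of $s_1,\dots,s_r$.*

*Proof.* By Lemma 5, the $s_i$ are constant on the segment $(S^+,0,v\mu,l)$, $|v|\le1$. Along it, the derivatives of the models in the direction $Y^-$ lie in a fixed space of functions of $v$, of dimension at most $r$. By (4), the corresponding derivative of $\Psi_j$ is $v^j$. ∎

## 6 Limitations and caveats

Theorem 2 limits extensions of [1] and does not contradict its results on vector inputs. The counterexample uses tensors of high order, which we have not tried to minimize.

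Several common input types are safe. If a position vector is among the inputs, moving it to the origin reduces the problem to the Lorentz group, as in [1, Lemma 6]. If the translation action extends to $\mathrm{SL}(d+2)$, the translation invariants are finitely generated [19], and Hilbert's theorem again gives a finite list. This covers unconstrained polynomial tensor fields of bounded degree, so the differential constraints in Section 4 are essential.

The lower bound concerns worst-case error, and $N$ has measure zero. We make no claim about mean-square error under a distribution with a density. Proposition 1 concerns only polynomial targets and their limits.

The proof of Theorem 2(a) uses only translations and one family of boosts. The theorem therefore also holds for the proper orthochronous Poincaré group.

## References

[1] S. Villar, D. W. Hogg, K. Storey-Fisher, W. Yao, B. Blum-Smith. Scalars are universal: Equivariant machine learning, structured like classical physics. NeurIPS 2021; arXiv:2106.06610.

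[2] D. Yarotsky. Universal approximations of invariant maps by neural networks. arXiv:1804.10306.

[3] B. Blum-Smith, S. Villar. Machine learning and invariant theory. *Notices AMS* 70 (2023).

[4] W. G. Gregory, J. Tonelli-Cueto, N. F. Marshall, A. S. Lee, S. Villar. Tensor learning with orthogonal, Lorentz, and symplectic symmetries. arXiv:2406.01552.

[5] M. L. Liu, J. Kileel. Equivariant modeling with polynomial features via minimal homogeneous generators. arXiv:2611.24896.

[6] M. Nagata. On the 14-th problem of Hilbert. *Amer. J. Math.* 81 (1959).

[7] S. Mukai. Counterexample to Hilbert's fourteenth problem for the 3-dimensional additive group. RIMS preprint 1343 (2001).

[8] J. Tevelev. Hilbert's 14th problem for $\mathbb G_a\times\mathbb G_a$. arXiv:2612.09366.

[9] H. Derksen, G. Kemper. *Computational Invariant Theory*. Springer, 2002.

[10] E. Dufresne, M. Kohls. A finite separating set for Daigle and Freudenburg's counterexample to Hilbert's fourteenth problem. arXiv:0912.0638.

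[11] P. Roberts. An infinitely generated symbolic blow-up in a power series ring and a new counterexample to Hilbert's fourteenth problem. *J. Algebra* 132 (1990).

[12] D. Daigle, G. Freudenburg. A counterexample to Hilbert's fourteenth problem in dimension 5. *J. Algebra* 221 (1999).

[13] R. Tanimoto. On Freudenburg's counterexample to the fourteenth problem of Hilbert. *Transform. Groups* 11 (2006).

[14] G. Freudenburg. A linear counterexample to the fourteenth problem of Hilbert in dimension eleven. *Proc. AMS* 135 (2007).

[15] A. A'Campo-Neuen. Note on a counterexample to Hilbert's fourteenth problem given by P. Roberts. *Indag. Math.* 5 (1994).

[16] V. L. Popov, E. B. Vinberg. Invariant theory. In *Algebraic Geometry IV*. Springer, 1994.

[17] A. Pinkus. *n-Widths in Approximation Theory*. Springer, 1985.

[18] A. Bogatskiy, B. Anderson, J. T. Offermann, M. Roussi, D. W. Miller, R. Kondor. Lorentz group equivariant neural network for particle physics. ICML 2020; arXiv:2006.04780.

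[19] F. D. Grosshans. The invariants of unipotent radicals of parabolic subgroups. *Invent. Math.* 73 (1983).

## Appendix A: Invariants of a quartic and a linear polynomial

**Proof of Lemma 3:** First set $c=z=1$, and write $\partial_i=\partial/\partial a_i$. The shift-invariant polynomials form the kernel $\mathcal K$ of
$$D=4\partial_1+\partial_v+D_+,\qquad D_+=3a_1\partial_2+2a_2\partial_3+a_3\partial_4.$$
Give $a_i$ grade $i$ and $v$ grade $1$, and let $\mathcal K_j$ be the part of $\mathcal K$ of grade $j$. Shifting by $-v$ shows that restriction to $v=0$ is a graded isomorphism $\mathcal K\cong\mathbb R[a_1,\dots,a_4]$. Hence
$$\sum_j(\dim\mathcal K_j)\,t^j=\prod_{i=1}^4\frac1{1-t^i}=\frac{1+t/(1-t)^2}{(1-t^4)(1-t^6)}.\tag{5}$$

*A second grading.* Put $\nu(a_i)=2-i$ and $\nu(v)=0$. For a polynomial $f$, let $\nu(f)$ be the maximum over its monomials. The three summands of $D$ change $\nu$ by $-1$, $0$ and $1$. So the top $\nu$-part of a nonzero $f\in\mathcal K$ is killed by $D_+$.

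This top part is not divisible by $a_2$. Indeed, if $i\ge1$ and $a_2\nmid g$, then $D_+(a_2^ig)\equiv3i\,a_1a_2^{i-1}g\not\equiv0$ modulo $a_2^i$. Therefore
$$\nu(f)=\nu(f|_{a_2=0}).\tag{6}$$

Let $\mathcal L_j$ be the span of the monomials in $a_1,a_3,a_4,v$ of grade $j$ with $\nu\ge1$. They are uniquely of the form
$$a_1^{\nu}\,(a_1a_3)^\alpha\,(a_1^2a_4)^\beta\,v^\gamma,\qquad\nu\ge1,\quad\alpha,\beta,\gamma\ge0.$$
Their generating function is $t/\big((1-t)^2(1-t^4)(1-t^6)\big)$. By (5), $\dim\mathcal L_j=\dim\mathcal K_j$ for odd $j$. Define $\rho:\mathcal K_j\to\mathcal L_j$ by setting $a_2=0$ and discarding the monomials with $\nu\le0$.

*The map $\rho$ is injective for odd $j$.* Suppose that $f\ne0$ and $\rho f=0$. Then $\nu(f)\le0$ by (6). Expand in powers of $v$:
$$f=A\,v^\ell+A'\,v^{\ell-1}+\cdots,\qquad A\ne0,$$
with $A'=0$ if $\ell=0$. Then $DA=0$ and $DA'=-\ell A$.

The grade of $A$ is $w=j-\ell$. On monomials in $a$, the value of $\nu$ is twice the degree minus the grade. Hence $\deg A\le w/2$ and $\deg A'\le(w+1)/2$.

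Restore a leading coefficient $a_0$, and homogenize $A$ to a form $\hat A$ of degree $\delta=\lfloor w/2\rfloor$. Forms of degree $\delta$ in the coefficients of a quartic are an $\mathfrak{sl}_2$-module. Its raising operator is $E=4a_0\partial_1+D_+$, and $a_i$ has $\mathfrak{sl}_2$-weight $4-2i$. So $\hat A$ is a highest weight vector of weight $4\delta-2w$.

Highest weights are nonnegative, so $w=2\delta$ and $\hat A$ spans a trivial summand. Since $j$ is odd, $\ell\ge1$. Also $\deg A'\le\delta$, so $A'$ homogenizes to degree $\delta$, and $E\hat A'=-\ell\hat A$. This is impossible, because a trivial summand meets the image of $E$ only in zero.

*Conclusion.* For odd $j$, the map $\rho$ is thus bijective. Choose $f$ with $\rho f=-\tfrac j4\,a_1v^{j-1}$. Then $\nu(f)=1$ by (6). The coefficient of $v^{j-1}$ in $Df=0$ shows that $v^j$ has coefficient $1$ in $f$.

Multiply each monomial of $f$ by $c^{1-\nu}$, where $\nu$ is that monomial's value. This gives a polynomial
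$$\theta_j(c,a,v)=c\,v^j+(\text{lower powers of }v).$$
It is homogeneous of degree $j+1$ when $c,v$ have degree $1$ and each $a_i$ has degree $2$. The shift generator $4c^2\partial_1+c\,\partial_v+D_+$ preserves this degree. It kills $\theta_j$ at $c=1$, and hence identically.

For even $j$, put $\theta_j=\partial_v\theta_{j+1}/(j+1)$, which has the same properties. Finally, set $\Theta_j=z^j\theta_j(c,a,v/z)$. ∎

## Appendix B: Continuous invariants at the speed of light

**Proof of Lemma 5:** Fix $b\ne0$. For $q>0$, put $T=b/q^4$. We construct sources that have the same limit as $q\to0$ before and after the substitution $X\mapsto X+TP_q$.

Use the linear coordinates $X_0$ and $y=(y_1,\dots,y_d)$, where
$$y_1(X)=X_1-\tfrac q2X_0,\qquad y_i(X)=X_i\quad(i\ge2).$$
The substitution fixes $y(X)$ and adds $T$ to $X_0$.

*Expanding $R$.* Write $u=u_0P_q+\delta$, where $\delta=y_1(u)\,l+\sum_{i\ge2}y_i(u)\,e_i$. Then
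$$R(P_q,u)=\sum_{|\beta|\le16}r_\beta(q)\,u_0^{16-|\beta|}\,y(u)^\beta,$$
with $\mathbb M$-valued polynomials $r_\beta$. By (2), $r_\beta$ is divisible by $q^8$ when $|\beta|\le1$.

Both $\langle u,u\rangle$ and $\langle u,P_q\rangle$ lie in the ideal generated by $q$ and the $y_i(u)$. The components of $R$ therefore lie in its eighth power. In particular, $r_\beta$ is divisible by $q^5$ when $|\beta|$ is $2$ or $3$.

*The sources.* Define monic polynomials $\chi_i$ of degree $4-i$:
$$\chi_0=t^2(t-T)^2,\quad\chi_1=t\,(t-\tfrac T2)(t-T),\quad\chi_2=t\,(t-T),\quad\chi_3=t,\quad\chi_4=1.$$
For each $\beta$, let $i=\min(|\beta|,4)$ and fix a multi-index $\beta'\le\beta$ with $|\beta'|=i$. Put
$$F_q(X,u)=\sum_\beta r_\beta(q)\;u_0^{12-|\beta|+i}\;y(u)^{\beta-\beta'}\;y(X)^{\beta'}\,\chi_i(X_0).$$
Each term has degree $12$ in $u$ and degree at most $4$ in $X$. On such a term, $\nabla_u^4$ gives $24$ times its quartic part evaluated at $X=u$. Hence $\nabla_u^4F_q=24R(P_q,u)$, and $S_q=(P_q\wedge X,F_q)$ is a source.

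The substitution fixes $P_q\wedge X$ and replaces $\chi_i(t)$ by $\chi_i(t+T)$. As $q\to0$, we have the following limits of coefficients:

- $q^8\chi_0(t)$ and $q^8\chi_0(t+T)$ both tend to $b^2t^2$.
- $q^8\chi_1(t)$ and $q^8\chi_1(t+T)$ both tend to $b^2t/2$.
- For $i=2,3$, both $q^5\chi_i(t)$ and $q^5\chi_i(t+T)$ tend to $0$.
- $\chi_4$ is unchanged.

So $S_q$ and its translate have a common limit $S(b)=S^++b^2S'$, where $S^+$ and $S'$ do not depend on $b$. Here $S^+$ consists of $k\wedge X$ and the terms of $F_q$ with $|\beta|\ge4$, taken at $q=0$. Since $\mathcal S$ is closed, $S(b)$ and $S^+=\lim_{b\to0}S(b)$ are sources.

The field $R(k,u)$ has weight $1$, by equivariance and linearity in $P$. At $q=0$ the boost acts diagonally on our coordinates, so each term of its expansion has weight $1$. Replacing factors $u_\mu$ by $X_\mu$ preserves the weight. The field $k\wedge X$ also has weight $1$. Thus $S^+$ has weight $1$.

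*The clocks.* Write
$$\langle u,u\rangle^4=q^4u_0^8+\sum_iy_i(u)\,\gamma_i(u,q),$$
where the $\gamma_i$ are polynomials, homogeneous of degree $7$ in $u$. Then
$$m_q(z,v)=\Big(z,\ \ (v+zq^4X_0)\,u_0^7+z\sum_iy_i(X)\,\gamma_i(u,q)\Big)$$
is a clock. It depends polynomially on $(q,z,v)$, and $m_0(0,v)=v\mu$. The substitution sends $m_q(z,v)$ to $m_q(z,v+bz)$.

*Periodicity.* For $z,v\in\mathbb R^n$, let $m_q(z,v)$ denote the corresponding $n$ clocks. Apply the translation invariance of $f$ at $(S_q,m_q(z,v))$ and let $q\to0$. By continuity,
$$f\big(S(b),m_0(z,v)\big)=f\big(S(b),m_0(z,v+bz)\big).$$
Given $v,v'\in\mathbb R^n$ and a positive integer $L$, take $z=(v'-v)/(bL)$ and apply this identity $L$ times. This gives
$$f\big(S(b),m_0(z,v)\big)=f\big(S(b),m_0(z,v')\big).$$
Let $L\to\infty$, and then let $b\to0$. We obtain
$$f(S^+,v_1\mu,\dots,v_n\mu)=f(S^+,v'_1\mu,\dots,v'_n\mu).\qquad∎$$
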